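# Sharp conditioning of quadratic penalization under partial minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravkin, Drusvyatskiy and van Leeuwen showed that minimizing out the state in a quadratic penalty formulation leaves a function whose Hessian stays bounded as the penalty parameter grows. Their theorem requires an invertible state matrix and a convex $C^2$ objective. We determine when such a bound holds for an arbitrary state operator between Hilbert spaces, and how large it must be. The worst-case curvature is bounded above and below by multiples of one quantity, defined by two sensitivity equations and two Lyapunov equations. The constants do not depend on the dimension. They are absolute for well-conditioned objectives, and also for invertible operators once the penalty exceeds an explicit threshold. The result covers singular operators, constraints without Lagrange multipliers, and the Huber and Student's t losses.

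## I. Introduction

This paper concerns problems of the form
$$
\min_{y,u}\ f(y)+g(u)\qquad\text{subject to}\qquad A(u)y=q(u). \tag{1}
$$
The vector $u\in\mathbb R^d$ holds parameters or controls, $y$ is the state, and the constraint is typically a differential or integral equation. In the method of van Leeuwen and Herrmann [2], one penalizes the constraint and eliminates the state:
$$
\varphi_\lambda(u,y)=f(y)+\frac\lambda2\|A(u)y-q(u)\|^2,\qquad \widetilde\varphi_\lambda(u)=\inf_y\varphi_\lambda(u,y). \tag{2}
$$
The curvature of $\varphi_\lambda$ grows linearly with $\lambda$. Aravkin, Drusvyatskiy and van Leeuwen [1, Theorem 1] proved that the Hessian of the *reduced function* $\widetilde\varphi_\lambda$ nevertheless stays bounded, if $A(u)$ is an invertible matrix, $q$ is constant, and $f$ is convex and $C^2$. Their constant involves norms of $A$, $A^{-1}$ and derivatives of $A$. Their proof starts from an $O(1/\lambda)$ estimate of the residual.

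Similar bounds have since been obtained in bilevel optimization, where the squared residual is replaced by a general lower-level objective. Chen, Ma and Zhang [3, Lemma 4.1] allow nonconvex $f$ and a strongly convex lower level. Their bound is cubic in the lower-level condition number. Jiang, Xiao, Chen and Chen [4] add lower-level constraints. The analyses in [5], [6] replace strong convexity by a Polyak–Łojasiewicz or error bound condition on $\varphi_\lambda/\lambda$ that is uniform in $\lambda$. These works cover nonlinear problems that we do not treat. For (1), however, they give only sufficient conditions and upper bounds. Their hypotheses also fail when $A(u)$ has a kernel and $f=\frac12\|y-w\|^2$, because the Polyak–Łojasiewicz constant of $\varphi_\lambda/\lambda$ is then $1/\lambda$.

We give a necessary and sufficient condition, with matching estimates. Let $\mathcal H$ be the largest curvature of $\widetilde\varphi_\lambda$ at a given point and direction, over all $\lambda>\lambda_0$ and all objectives in a normalized class. We define a number $\Gamma\in[0,\infty]$ through four equations that do not contain $\lambda$, and prove for convex objectives that
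$$
\Gamma/222\ \le\ \mathcal H\ \le\ 15\,\kappa^2\,\Gamma .
$$
For nonconvex objectives $\kappa^2$ becomes $\kappa^3$, and both exponents are optimal. The number $\kappa$ is small in two situations.

1. If $A(u)$ is invertible and $\lambda_0$ is the threshold used in [3], then $\kappa\le3$. The best possible constant in the theorem of [1] is thus determined in this range, for each individual constraint, up to an absolute factor.
2. If $f$ is strongly convex, then $\kappa$ is at most the condition number of the objective class, even for $\lambda_0=0$. The operator $A(u)$ may then be rectangular, rank deficient, or compact.

Two earlier ideas inform the proof. For least squares objectives, the reduced function is known to be a residual norm with a parameter-dependent weight [7], [8]. In regularization theory, range invariance conditions are a standard way to compare Tikhonov resolvents uniformly in the regularization parameter [9], [10]. Our Lyapunov equations are an infinitesimal relative of these conditions. The main new step is to show that they are also *necessary*, with no loss depending on the dimension. For this we use the operator Fejér–Riesz theorem [11], [12].

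Section II proves the two-sided estimate and derives its consequences. Section III applies it to diffusion with rough coefficients, an ill-posed integral equation, and a resonance.

## II. Theory

Let $Y$ and $Z$ be real Hilbert spaces and let $U\subset\mathbb R^d$ be open. We assume that $A:U\to\mathcal L(Y,Z)$ and $q:U\to Z$ are $C^2$. For $-1\le\mu\le\frac12$, let $\mathcal F_\mu$ be the class of differentiable functions on $Y$ such that
$$
\frac\mu2\|w-y\|^2\le f(w)-f(y)-\langle\nabla f(y),w-y\rangle\le\frac12\|w-y\|^2\qquad\text{for all }w,y. \tag{3}
$$
An objective with $L$-Lipschitz gradient belongs to one of these classes after $f$ and $\lambda$ are divided by $L$.

Fix a feasible pair $(u,\bar y)$, a direction $h\in\mathbb R^d$, and numbers $r>0$ and $\lambda_0\ge0$. Operators written without an argument are evaluated at $u$. Primes denote derivatives at $t=0$ along $u+th$. Put $\sigma=\inf_{\|y\|=1}\|Ay\|$, which may be zero. Our standing assumption is that $\mu+\lambda_0\sigma^2>0$, and we set
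$$
\kappa=\frac{1+\lambda_0\sigma^2}{\mu+\lambda_0\sigma^2}\ge1. \tag{4}
$$
For $f\in\mathcal F_\mu$ and $\lambda>\lambda_0$, the function $\varphi_\lambda(u,\cdot)$ is then strongly convex. We call its minimizer $y_u$.

Since $f$ need not be $C^2$, we measure curvature by
$$
D^2\psi=\limsup_{t\to0}\frac{|\psi(u+th)-2\psi(u)+\psi(u-th)|}{t^2}.
$$
This equals $|\langle h,\nabla^2\psi(u)h\rangle|$ whenever the Hessian exists. The quantity to be estimated is
$$
\mathcal H=\sup\left\{D^2\widetilde\varphi_\lambda:\ \lambda>\lambda_0,\ f\in\mathcal F_\mu,\ \|\nabla f(\bar y)\|\le r\right\}.
$$

To define $\Gamma$, write $T=A^*A$ and $B=T(I+\lambda_0T)^{-1}$. Let $y_1$ and $y_2$ be the least-norm solutions of the *sensitivity equations*
$$
Ay_1=q'-A'\bar y,\qquad Ty_2=\zeta:=A^*(q''-2A'y_1-A''\bar y). \tag{5}
$$
Let $\gamma$ be the infimum of $\|C\|^2+\|E\|$ over all bounded operators $C,E$ on $Y$, not necessarily self-adjoint, that solve the *Lyapunov equations*
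$$
BC+C^*B=B',\qquad BE+E^*B=B''-2C^*BC. \tag{6}
$$
Define
$$
\Gamma=\|y_1\|^2+r\|y_2\|+r^2\gamma,
$$
with $\Gamma=\infty$ if (5) or (6) has no solution.

For invertible $A$, the vectors $y_1,y_2$ are the first two derivatives of the exact state $A^{-1}q$. The first two terms of $\Gamma$ therefore belong to the constrained problem, and $r^2\gamma$ is the cost of penalizing. Equations (6) say that $B(u+th)=Q_t^*BQ_t+o(t^2)$ for $Q_t=I+tC+\frac{t^2}2E$. In other words, a bounded change of state variables reproduces the variation of $B$ to second order.

Throughout, we use the operators
$$
R=(I+\lambda T)^{-1},\qquad \Pi=I-R=\lambda TR.
$$
Both lie between $0$ and $I$. The residual need not be $O(1/\lambda)$ in our setting, and the following estimate takes the place of that bound.

**Lemma 1 (Location of the minimizer).** *Let $f\in\mathcal F_\mu$ satisfy $\|\nabla f(\bar y)\|\le r$, let $\lambda>\lambda_0$, and put $x=y_u-\nabla f(y_u)-\bar y$. Then*
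$$
y_u=\bar y+Rx,\qquad\nabla f(y_u)=-\Pi x,\qquad\|x\|\le\kappa r.
$$
*If $\mu\ge0$, then also $\|\Pi x\|\le2\sqrt\kappa\,r$.*

*Proof.* Put $z=y_u-\bar y$ and $\delta=\nabla f(y_u)-\nabla f(\bar y)$. The optimality condition $\nabla f(y_u)+\lambda Tz=0$ gives $x=(I+\lambda T)z$, and the two identities follow. It also gives
$$
\mu\|z\|^2\le\langle\delta,z\rangle\le r\|z\|-\lambda_0\sigma^2\|z\|^2,
$$
so $\|z\|\le r/(\mu+\lambda_0\sigma^2)$.

Recall that the gradient of a convex function with a quadratic upper bound of constant $L$ is $L$-Lipschitz and $1/L$-cocoercive [13, Theorem 18.15]. For the function $\frac12\|\cdot\|^2-f$, this yields $\|z-\delta\|\le(1-\mu)\|z\|$. Hence
$$
\|x\|=\|z-\delta-\nabla f(\bar y)\|\le(1-\mu)\|z\|+r\le\kappa r.
$$
If $\mu\ge0$, cocoercivity of $\nabla f$ gives $\|\delta\|^2\le\langle\delta,z\rangle\le r\|z\|\le\kappa r^2$. Therefore $\|\Pi x\|\le\|\delta\|+r\le2\sqrt\kappa\,r$. ∎

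Next we compute the curvature exactly for a family of quadratic objectives. For $\nu\in[\mu,1]$, $x\in Y$ and $\lambda>\lambda_0$, let
$$
f_{\nu,x}(y)=-\langle\Pi x,\,y-\bar y-Rx\rangle+\frac\nu2\|y-\bar y-Rx\|^2,
$$
where $R$ and $\Pi$ are frozen at $u$. Let $\psi_{\nu,x}$ be its reduced function at the same $\lambda$.

**Lemma 2 (Quadratic objectives).** *The function $\psi_{\nu,x}$ is $C^2$ near $u$, and*
$$
\psi_{1,0}''=\min_v\left\{\|v\|^2+\lambda\|Av+A'\bar y-q'\|^2\right\}. \tag{7}
$$
*If $y_1$ exists, then*
$$
\psi_{\nu,x}''=m(x)-\langle\xi(x),N_\nu\,\xi(x)\rangle, \tag{8}
$$
*where*
$$
\begin{aligned}
m(x)&=\tfrac12\langle x,\Pi''x\rangle-2\langle y_1,\Pi'x\rangle+\langle y_1,\Pi y_1\rangle-\lambda\langle R\zeta,x\rangle,\\
\xi(x)&=\Pi'x-\Pi y_1,\\
N_\nu&=(1-\nu)(I+\lambda T)(\nu I+\lambda T)^{-1}.
\end{aligned}
$$

*Proof.* The inner problem is quadratic with $C^2$ coefficients, and its Hessian $\nu I+\lambda T$ is uniformly positive near $u$. So $\psi_{\nu,x}$ is $C^2$. At $u$ the minimizer is $\bar y+z$, with $z=Rx$. Let $\rho=A(\bar y+z)-q$ be the residual, differentiated with the state held fixed. The Schur complement formula for a reduced Hessian, also used in [1], [2], reads
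$$
\psi_{\nu,x}''=\lambda\left(\|\rho'\|^2+\langle\rho,\rho''\rangle\right)-\langle b,(\nu I+\lambda T)^{-1}b\rangle,\qquad b=\lambda(A'^*\rho+A^*\rho').
$$
For $x=0$ we have $\rho=0$ and $\rho'=A'\bar y-q'$, which gives (7).

If $y_1$ exists, then $\rho=Az$, $\rho'=A'z-Ay_1$, and $A^*\rho''=A^*(A''z-2A'y_1)-\zeta$. Consequently $b=\lambda(T'z-Ty_1)$, and
$$
\begin{aligned}
\|\rho'\|^2+\langle\rho,\rho''\rangle&=\tfrac12\langle z,T''z\rangle-2\langle y_1,T'z\rangle+\langle y_1,Ty_1\rangle-\langle\zeta,z\rangle,\\
\langle b,Rb\rangle&=\lambda^2\langle T'z,RT'z\rangle-2\lambda\langle\Pi y_1,T'z\rangle+\lambda\langle Ty_1,\Pi y_1\rangle.
\end{aligned}
$$
Since $\Pi'=\lambda RT'R$ and $\Pi''=\lambda RT''R-2\lambda^2RT'RT'R$, we obtain $\psi_{1,x}''=m(x)$ and $Rb=\xi(x)$. The identity $(\nu I+\lambda T)^{-1}=R+RN_\nu R$ now gives (8). ∎

General objectives are handled by comparison with these quadratics.

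**Corollary 1.** *In the setting of Lemma 1, $\widetilde\varphi_\lambda$ is differentiable at $u$ with gradient $\nabla_u\varphi_\lambda(u,y_u)$. If $y_1$ exists, then*
$$
D^2\widetilde\varphi_\lambda\le|m(x)|+\langle\xi(x),N_\mu\,\xi(x)\rangle.
$$

*Proof.* By (3) and Lemma 1, $f_{\mu,x}\le f-f(y_u)\le f_{1,x}$. Adding the penalty and minimizing gives
$$
\psi_{\mu,x}\le\widetilde\varphi_\lambda-f(y_u)\le\psi_{1,x}
$$
near $u$. Equality holds at $u$, where all three inner problems have minimizer $y_u$. Both outer functions have gradient $\nabla_u\varphi_\lambda(u,y_u)$ there. The second difference of $\widetilde\varphi_\lambda$ at $u$ lies between theirs, so (8) finishes the proof. ∎

It remains to control $\Pi'$ and $\Pi''$ for all $\lambda$ at once. We use the operator Fejér–Riesz theorem of Rosenblum [11] in degree one; see [12, Theorem 2.1]. It states that if $Q_{-1},Q_0,Q_1$ are bounded operators on a complex Hilbert space and $Q_{-1}\bar\omega+Q_0+Q_1\omega\succeq0$ for all $|\omega|=1$, then this expression equals $(P_0+\omega P_1)^*(P_0+\omega P_1)$ on the circle for some bounded $P_0,P_1$. The next lemma is a direct consequence.

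**Lemma 3 (Bounded solutions of a Lyapunov equation).** *Let $S$ be a bounded self-adjoint operator on $Y$, and let $c\ge0$. If $|\langle x,Sx\rangle|\le2c\|x\|\|Bx\|$ for all $x$, then $S=BC+C^*B$ for some $C$ with $\|C\|\le c$.*

*Proof.* The hypothesis implies that $F(s)=B^2+sS+s^2c^2I\succeq0$ for every real $s$. This remains true on the complexification of $Y$. With $\omega=(s-i)/(s+i)$ we have
$$
\frac1{1+s^2}=\frac{2-\omega-\bar\omega}4,\qquad\frac s{1+s^2}=\frac{i(\omega-\bar\omega)}4,\qquad\frac{s^2}{1+s^2}=\frac{2+\omega+\bar\omega}4.
$$
The Fejér–Riesz theorem therefore applies to $F(s)/(1+s^2)$, with positivity at $\omega=1$ following by continuity. Multiplying the factor by $s+i$ gives $F(s)=(G_0+sG_1)^*(G_0+sG_1)$. Comparing coefficients,
$$
G_0^*G_0=B^2,\qquad G_1^*G_1=c^2I,\qquad G_0^*G_1+G_1^*G_0=S.
$$
By polar decomposition, $G_0=VB$ with $\|V\|\le1$. The operator $X=V^*G_1$ then satisfies $BX+X^*B=S$ and $\|X\|\le c$. Write $X=C+iC_1$ with real operators $C,C_1$. Taking real parts gives $BC+C^*B=S$, and $\|C\|\le\|X\|$. ∎

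Put $M_1=\sup_{\lambda>\lambda_0}\|\Pi'\|$ and $M_2=\sup_{\lambda>\lambda_0}\|\Pi''\|$.

**Lemma 4 (Eliminating the penalty parameter).**

*(a) If $(C,E)$ solves (6), then for each $\lambda>\lambda_0$ there is an operator $0\preceq J\preceq I$ with $\Pi'=\Pi CJ+JC^*\Pi$. Moreover $M_1\le2\|C\|$ and $M_2\le2\|E\|+6\|C\|^2$.*

*(b) If $M_1$ and $M_2$ are finite, then (6) is solvable and $\gamma\le52M_1^2+2M_2$.*

*Proof.* Let $\tau=\lambda-\lambda_0$, $J=(I+\tau B)^{-1}$ and $\bar J=I-J=\tau BJ$. The definition of $B$ gives $\Pi=\lambda BJ=(\lambda/\tau)\bar J$. Differentiating,
$$
\Pi'=\lambda JB'J,\qquad\Pi''=\lambda JB''J-2\lambda\tau JB'JB'J.
$$
Suppose that $B'=BC+C^*B$. Then $\Pi'=\Pi CJ+JC^*\Pi$. Expanding $\Pi''$ and using $\lambda\tau BJB=\lambda B-\Pi$, we find
$$
\Pi''=\lambda J(B''-2C^*BC)J+2\Omega, \tag{9}
$$
where
$$
\Omega=\left(JC^*\Pi CJ-\Pi CJC^*\bar J\right)-\Pi C\bar JCJ-JC^*\bar JC^*\Pi.
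$$
The two operators in parentheses are positive semidefinite, because $\bar J$ is a positive multiple of $\Pi$. Each has norm at most $\|C\|^2$, and hence so does their difference. Thus $\|\Omega\|\le3\|C\|^2$. If $E$ solves the second equation in (6), the first term on the right of (9) equals $\Pi EJ+JE^*\Pi$. This proves (a).

For (b), let $S$ be self-adjoint with $\|\lambda JSJ\|\le M$ for all $\lambda>\lambda_0$. For every $x$ and every $\tau>0$,
$$
|\langle x,Sx\rangle|\le\frac M\lambda\|x+\tau Bx\|^2\le\frac M\tau\left(\|x\|+\tau\|Bx\|\right)^2.
$$
The infimum over $\tau$ of the last expression is $4M\|x\|\|Bx\|$. By Lemma 3, the equation $BX+X^*B=S$ has a solution of norm at most $2M$.

Taking $S=B'$ produces $C$ with $\|C\|\le2M_1$. By (9) we may then take $S=B''-2C^*BC$ and $M=M_2+6\|C\|^2$. This produces $E$ with $\|E\|\le2M_2+12\|C\|^2$. Hence $\gamma\le13\|C\|^2+2M_2\le52M_1^2+2M_2$. ∎

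The main result follows from these lemmas.

**Theorem 1 (Two-sided bound on the reduced curvature).** *Assume $\mu+\lambda_0\sigma^2>0$. Then*
$$
\frac{\Gamma}{222}\ \le\ \mathcal H\ \le\ \begin{cases}15\,\kappa^2\,\Gamma&\text{if }\mu\ge0,\\[2pt]15\,\kappa^3\,\Gamma&\text{if }\mu<0.\end{cases} \tag{10}
$$
*In particular, $\mathcal H$ is finite if and only if (5) and (6) are solvable. If they are not, then $\sup_{\lambda>\lambda_0}D^2\widetilde\varphi_\lambda=\infty$ for one fixed objective $\frac\nu2\|y-w\|^2$ with $\nu\in\{\frac12,1\}$. Neither exponent of $\kappa$ can be lowered.*

*Proof. Upper bound.* Suppose $\Gamma<\infty$, and let $(C,E)$ solve (6). Take $f$, $\lambda$ and $x$ as in Lemma 1, and put $a=\|y_1\|$ and $c=\kappa r\|C\|$. Since $\lambda R\zeta=\Pi y_2$, Lemmas 1 and 4(a) give
$$
\begin{aligned}
|m(x)|&\le\kappa^2r^2\|E\|+3c^2+4ac+a^2+\kappa r\|y_2\|\\
&\le\kappa^2r^2\|E\|+5c^2+3a^2+\kappa r\|y_2\|.
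\end{aligned}\tag{11}
$$
The function $s\mapsto(1+s)/(\mu+s)$ decreases on $[\lambda_0\sigma^2,\infty)$, which contains the spectrum of $\lambda T$. Hence $0\preceq N_\mu\preceq(1-\mu)\kappa I$. Also $\|\xi(x)\|\le a+2c$. So for every $\mu$,
$$
\langle\xi(x),N_\mu\xi(x)\rangle\le2\kappa(a+2c)^2\le10\kappa(a^2+c^2).
$$
If $\mu\ge0$, then $N_\mu\preceq\kappa I$. In addition $\Pi N_\mu\Pi\preceq I$, because $(1-\mu)s^2\le(1+s)(\mu+s)$ for $s\ge0$. By Lemma 4(a),
$$
\xi(x)=\Pi(CJx-y_1)+JC^*\Pi x.
$$
The last estimate of Lemma 1 then yields
$$
\|N_\mu^{1/2}\xi(x)\|\le(c+a)+\sqrt\kappa\,\|C\|\cdot2\sqrt\kappa\,r=a+3c,
$$
whose square is at most $10(a^2+c^2)$. Add (11) to the appropriate estimate, apply Corollary 1, and take the infimum over $(C,E)$. This proves both upper bounds.

*Lower bound.* Suppose $\mathcal H<\infty$. For $\nu\in\{\frac12,1\}$, the function $f_{\nu,x}$ lies in $\mathcal F_\mu$. Its gradient at $\bar y$ is $-(\Pi+\nu R)x$, of norm at most $\|x\|$. Therefore
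$$
|\psi_{\nu,x}''|\le\mathcal H\qquad\text{for }\nu\in\{\tfrac12,1\},\ \|x\|\le r,\ \lambda>\lambda_0. \tag{12}
$$
The minimizers $v_\lambda$ in (7) thus satisfy $\|v_\lambda\|^2\le\mathcal H$, and $Av_\lambda\to q'-A'\bar y$ as $\lambda\to\infty$. A weak cluster point solves the first equation in (5). So $y_1$ exists and $\|y_1\|^2\le\mathcal H$.

Formula (8) is now available. Since $N_1=0$ and $N_{1/2}\succeq\frac12I$, inequality (12) gives
$$
|m(x)|\le\mathcal H,\qquad\|\xi(x)\|^2\le2\left(\psi_{1,x}''-\psi_{1/2,x}''\right)\le4\mathcal H\qquad\text{for }\|x\|\le r.
$$
Separating even and odd parts in $x$, we have
$$
\begin{aligned}
2\Pi'x&=\xi(x)-\xi(-x),\\
\langle x,\Pi''x\rangle&=m(x)+m(-x)-2m(0),\\
\lambda\langle R\zeta,x\rangle&=\tfrac12\left(m(-x)-m(x)\right)-2\langle y_1,\Pi'x\rangle.
\end{aligned}
$$
These identities give, in turn,
$$
rM_1\le2\sqrt{\mathcal H},\qquad r^2M_2\le4\mathcal H,\qquad r\|\lambda R\zeta\|\le5\mathcal H.
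$$
By Lemma 4(b), $r^2\gamma\le216\,\mathcal H$. The bounded vectors $w_\lambda=\lambda R\zeta$ satisfy $Tw_\lambda=\zeta-w_\lambda/\lambda\to\zeta$. A weak cluster point solves the second equation in (5), so $r\|y_2\|\le5\mathcal H$. Summing the three estimates gives $\Gamma\le222\,\mathcal H$.

*A single objective.* Up to a constant, each test function in (12) is $\frac\nu2\|y-w\|^2$ with $\|w-\bar y\|\le2r$. For such an objective, $\widetilde\varphi_\lambda''$ is a continuous polynomial of degree at most two in $w$. Suppose these polynomials are bounded in $\lambda$ for each $w$ and both values of $\nu$. Then so are their homogeneous parts. By polarization and the uniform boundedness principle, they are uniformly bounded on balls. Thus (12) holds with some finite constant, and the preceding argument gives $\Gamma<\infty$.

*The exponents.* In both examples $u=0$, $h=1$, $q=0$, $\bar y=0$ and $r=1$, so that $\Gamma=\gamma$.

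First let $A(u)=(-\sin u,\ \cos u)$, $\lambda_0=0$ and $\mu>0$, so that $\kappa=1/\mu$. Since $A(t)=A(0)Q_t$ for a rotation $Q_t$, we have $\gamma\le2$. For $f(v,w)=v+\frac\mu2v^2+\frac12w^2$,
$$
\widetilde\varphi_\lambda(u)=-\frac12\left(\mu+\frac{\lambda\sin^2u}{1+\lambda\cos^2u}\right)^{-1},\qquad\widetilde\varphi_\lambda''=\frac{\lambda}{(1+\lambda)\mu^2}.
$$
Hence $\mathcal H\ge\kappa^2\ge\kappa^2\Gamma/2$.

Next let $A(u)=e^u$, $\mu=-1$ and $\lambda_0=1+\epsilon$. As $\epsilon\downarrow0$, the number $\gamma$ stays bounded and $\kappa\sim2/\epsilon$. For $f(y)=y-y^2/2$,
$$
\widetilde\varphi_\lambda(u)=-\frac1{2(\lambda e^{2u}-1)},\qquad\widetilde\varphi_\lambda''=-\frac{2\lambda(\lambda+1)}{(\lambda-1)^3}.
$$
Letting $\lambda\downarrow\lambda_0$ gives $\mathcal H\ge4/\epsilon^3$. ∎

### A. Consequences

The pointwise estimate yields a Lipschitz constant for the gradient.

**Corollary 2 (Lipschitz gradient).** *Let $U$ be convex and $f\in\mathcal F_\mu$. Suppose that each $u\in U$ satisfies $\mu+\lambda_0\sigma^2>0$ and has a feasible state $\bar y$. Suppose also that at each $u$, for some $r\ge\|\nabla f(\bar y)\|$, the right side of (10) is at most $\beta$ for all unit $h$. Then $\nabla\widetilde\varphi_\lambda$ is $\beta$-Lipschitz on $U$ for every $\lambda>\lambda_0$.*

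*Proof.* By Corollary 1, $\widetilde\varphi_\lambda$ is differentiable. A continuous function on an interval is convex if its upper symmetric second derivative is everywhere nonnegative [14, Ch. I, §10]. Applied along lines, this shows that both functions $\frac\beta2\|\cdot\|^2\pm\widetilde\varphi_\lambda$ are convex. Mollifications of $\widetilde\varphi_\lambda$ therefore have Hessians between $-\beta I$ and $\beta I$. The claim follows by passing to the limit. ∎

For invertible operators, (6) can be solved explicitly.

**Corollary 3 (Invertible operators).** *Let $A$ be invertible, let $\lambda_0>0$, and put $W=(A^*A)^{-1}$. Then*
$$
\Gamma\le\|(A^{-1}q)'\|^2+r\|(A^{-1}q)''\|+r^2\left(\frac{\|W'\|^2}{\lambda_0^2}+\frac{\|W''\|}{2\lambda_0}\right).
$$

*Proof.* Here $B=(W+\lambda_0I)^{-1}$, so $\|B\|\le1/\lambda_0$. We have $B'=-BW'B$ and $B''=-BW''B+2BW'BW'B$. Thus $C=-\frac12W'B$ and $E=-\frac12W''B+\frac34W'BW'B$ solve (6). ∎

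This recovers [1, Theorem 1], including for convex $C^2$ functions on $\mathbb R^n$ whose gradient is not globally Lipschitz. Convexity alone confines $y_u$ to the ball of radius $r/(\lambda_0\sigma^2)$ about $\bar y$. Rescale so that $\nabla^2f\preceq I$ on a slightly larger ball. In Lemma 1 we then have $\delta=Hz$ for an averaged Hessian $0\preceq H\preceq I$, which gives the same inequalities. The upper comparison in Corollary 1 is needed only near $y_u$.

For merely convex $f$, both here and in [1], the parameter $\lambda$ must stay away from zero. For example, $f(y)=y$, $A(u)=e^u$ and $q=0$ give $\widetilde\varphi_\lambda(u)=-e^{-2u}/(2\lambda)$.

In finite dimensions, the qualitative form of the criterion on a neighborhood is a rank condition. It parallels the classical criterion for continuity of the pseudoinverse [15].

**Corollary 4 (Constant rank).** *Let $Y$ and $Z$ be finite dimensional, and let the constraint in (1) be solvable for every $u\in U$. For $u_0\in U$, the following are equivalent.*

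*(a) The rank of $A(u)$ is constant near $u_0$.*

*(b) For every strongly convex $f$ with Lipschitz gradient, the maps $\nabla\widetilde\varphi_\lambda$, $\lambda>0$, have a common Lipschitz constant on some neighborhood of $u_0$.*

*Proof.* Assume (a), and take $\lambda_0=0$. Then $A^\dagger$ and $\bar y=A^\dagger q$ are $C^2$ near $u_0$. Differentiating $A\bar y=q$ shows that the first equation in (5) is solvable. The second is a normal equation, so it is solvable too. Both least-norm solutions are given by $A^\dagger$ and are locally bounded for unit $h$.

Choose a $C^2$ orthogonal matrix $O(u)$ whose last columns span $\ker A(u)$. Then $O^*TO=\operatorname{diag}(T_1,0)$ with $T_1\succ0$. Put $V=\operatorname{diag}(T_1^{1/2},I)O^*$ and $Q_t=V(u)^{-1}V(u+th)$. We have $T(u+th)=Q_t^*T(u)Q_t$, so $(Q',Q'')$ solves (6) and $\gamma$ is locally bounded. Corollary 2 gives (b).

Assume (b). For $f=\frac12\|y-w\|^2$ we have $\widetilde\varphi_\lambda=\frac12\langle w-\bar y,\Pi(w-\bar y)\rangle$. As $\lambda\to\infty$, the operator $\Pi$ tends to the projector onto $(\ker A)^\perp$. So $\widetilde\varphi_\lambda$ has a finite pointwise limit $p_w$. By (b), $p_w$ plus a quadratic is convex near $u_0$, and hence $p_w$ is continuous there. The sum of $p_w+p_{-w}-2p_0$ over an orthonormal basis of vectors $w$ equals $\operatorname{rank}A(u)$. The rank is therefore continuous at $u_0$, which gives (a). ∎

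### B. Inexact solution of the inner problem

The quantity $\Gamma$ also controls the effect of stopping the inner iteration early. Suppose $\Gamma<\infty$. Let $\hat y$ be an approximate minimizer, put $\eta=\nabla_y\varphi_\lambda(u,\hat y)$, and assume $\|\nabla f(\bar y)\|+\|\eta\|\le r$. Then
$$
\left|\langle\nabla_u\varphi_\lambda(u,\hat y)-\nabla\widetilde\varphi_\lambda(u),h\rangle\right|\le\kappa^2\sqrt{5\Gamma}\,\|\eta\|. \tag{13}
$$

To prove this, note that $\hat y$ is the exact minimizer for the objective $f-\langle\eta,\cdot\rangle\in\mathcal F_\mu$. Let $x$ and $\hat x$ be the vectors that Lemma 1 assigns to the two objectives. Both have norm at most $\kappa r$. Strong convexity gives $\|\hat y-y_u\|\le\|\eta\|/(\mu+\lambda_0\sigma^2)$, and so
$$
\|\hat x-x\|\le(1-\mu)\|\hat y-y_u\|+\|\eta\|\le\kappa\|\eta\|.
$$
In the notation of Lemma 2, the derivative of the penalty along $h$ at the state $\bar y+Rx$ is
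$$
\lambda\langle\rho,\rho'\rangle=\tfrac12\langle x,\Pi'x\rangle-\langle y_1,\Pi x\rangle.
$$
Its gradient in $x$ is $\xi(x)$. On the ball of radius $\kappa r$, we have $\|\xi(x)\|\le\|y_1\|+2\kappa r\sqrt\gamma\le\kappa\sqrt{5\Gamma}$. This proves (13).

We can now run the inexact descent argument of [1]. Suppose $f$ and $g$ are bounded below and $\nabla g$ is $\beta_g$-Lipschitz. Fix $\epsilon>0$, and suppose Corollary 2 applies on $\mathbb R^d$ with $r=\|\nabla f(\bar y)\|+\epsilon$ and $\kappa\le\bar\kappa$. Put $\Phi=g+\widetilde\varphi_\lambda$ and $\bar\beta=\beta+\beta_g$. At step $k$, find $\hat y_k$ with $\|\nabla_y\varphi_\lambda(u_k,\hat y_k)\|\le\epsilon/k$, and set
$$
v_k=\nabla g(u_k)+\nabla_u\varphi_\lambda(u_k,\hat y_k),\qquad u_{k+1}=u_k-v_k/\bar\beta.
$$
The descent lemma gives
$$
2\bar\beta\left(\Phi(u_{k+1})-\Phi(u_k)\right)\le\|v_k-\nabla\Phi(u_k)\|^2-\|\nabla\Phi(u_k)\|^2.
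$$
By (13), the first term on the right is at most $\bar\kappa^2\beta\epsilon^2/(3k^2)$. Summing, and taking $\bar y$ feasible for $u_1$, we obtain
$$
\min_{i\le k}\|\nabla\Phi(u_i)\|^2\le\frac{2\bar\beta\left(f(\bar y)+g(u_1)-\inf f-\inf g\right)+\bar\kappa^2\beta\epsilon^2}{k}.
$$
The step size, the inner tolerance and the outer rate are all independent of $\lambda$. The work needed to reach the inner tolerance can still grow with $\lambda$.

## III. Illustrations

We estimate $\Gamma$ analytically for three model problems.

### A. Diffusion with rough coefficients

Let $Y=Z=\mathbb R^n$, let $q$ be constant, and let
$$
A(u)=A_0+\sum_{j=1}^de^{u_j}A_j,\qquad A_0+A_0^*\succeq0,\qquad A_j=A_j^*\succeq0\quad(j\ge1).
$$
This covers finite element discretizations of $-\nabla\cdot(e^u\nabla y)$ in $L^2$-orthonormal coordinates, with one coefficient per element. The matrix $A_0$ can carry divergence-free convection or an implicit time derivative. Put $S=\frac12(A+A^*)$ and $\theta=\|h\|_\infty$.

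**Corollary 5.** *For every $u$ and every $\lambda_0\ge0$, we have $\gamma\le16\theta^2$. If $S\succeq\alpha I$ with $\alpha>0$, then every $f\in\mathcal F_0$ with $\|\nabla f(\bar y)\|\le r$ satisfies*
$$
D^2\widetilde\varphi_\lambda\le60\left(\frac{\|q\|}\alpha+4r\right)^2\|h\|_\infty^2\qquad\text{for all }\lambda>\alpha^{-2}. \tag{14}
$$

*Proof.* We have $\pm A'\preceq\theta S$ and $\pm A''\preceq\theta^2S$. These relations survive replacing $A$ by $\sqrt\lambda A$, so it suffices to estimate $\Pi'$ and $\Pi''$ for $\lambda=1$. Let
$$
\mathcal M=\begin{pmatrix}I&A^*\\A&-I\end{pmatrix},\qquad\mathcal D=\begin{pmatrix}S&0\\0&S\end{pmatrix},\qquad\Sigma=\begin{pmatrix}0&I\\I&0\end{pmatrix}.
$$
For $k=1,2$ we can write $\mathcal M^{(k)}=\mathcal D^{1/2}X_k\mathcal D^{1/2}$ with $\|X_k\|\le\theta^k$. We test with the swapped vector, a device from parameter-robust saddle point theory (see [16]):
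$$
\langle\Sigma v,\mathcal Mv\rangle=\langle v,\mathcal Dv\rangle.
$$
Since $\Sigma$ is orthogonal and commutes with $\mathcal D$, this implies $\|\mathcal D^{1/2}\mathcal M^{-1}\mathcal D^{1/2}\|\le1$. For $v=\mathcal M^{-1}(x,0)=(Rx,ARx)$, it also gives
$$
\langle v,\mathcal Dv\rangle=\langle ARx,x\rangle\le\tfrac12\|x\|^2.
$$
The upper left block of $\mathcal M^{-1}$ is $R=I-\Pi$. Therefore
$$
\langle x,\Pi'x\rangle=\langle v,\mathcal M'v\rangle,\qquad\langle x,\Pi''x\rangle=\langle v,\mathcal M''v\rangle-2\langle\mathcal M'v,\mathcal M^{-1}\mathcal M'v\rangle.
$$
It follows that $M_1\le\theta/2$ and $M_2\le3\theta^2/2$. Lemma 4(b) gives $\gamma\le16\theta^2$.

Now let $S\succeq\alpha I$, and write $|w|^2=\langle w,Sw\rangle$. Testing the equations $A\bar y=q$, $Ay_1=-A'\bar y$ and $Ay_2=-2A'y_1-A''\bar y$ with their own solutions gives
$$
|\bar y|\le\|q\|/\sqrt\alpha,\qquad|y_1|\le\theta|\bar y|,\qquad|y_2|\le3\theta^2|\bar y|.
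$$
Hence $\Gamma\le(\|q\|/\alpha+4r)^2\theta^2$. Since $\sigma\ge\alpha$, the choice $\lambda_0=\alpha^{-2}$ gives $\kappa\le2$. Theorem 1 yields (14). ∎

The bound (14) applies to the Huber loss. It involves neither the mesh, nor an upper bound on the coefficients, nor their regularity, nor the size of the convection. The constants in [1] and [3] contain norms of $A$ or of its derivatives, which diverge as the mesh is refined.

### B. An ill-posed integral equation

Let $Y=L^2(0,1)$, and let $K:Y\to Z$ be compact and injective. For $\phi_1,\dots,\phi_d\in L^\infty(0,1)$, put
$$
A(u)y=K\left(e^{\sum_ju_j\phi_j}\,y\right),
$$
and fix $q$ in the range of $K$. Here $\sigma=0$.

Let $\phi=\sum_jh_j\phi_j$. Then $A(u+th)=A(u)Q_t$, where $Q_t$ is multiplication by $e^{t\phi}$. For $\lambda_0=0$ this gives $y_1=-\phi\bar y$, $y_2=\phi^2\bar y$ and $\gamma\le2\|\phi\|_\infty^2$. For $\mu>0$, Theorem 1 therefore yields
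$$
\mathcal H\le\frac{15}{\mu^2}\left(\|\bar y\|^2+r\|\bar y\|+2r^2\right)\|\phi\|_\infty^2.
$$

The residual estimate behind [1] fails in this example. Take $f=\frac12\|y-\bar y-x\|^2$ with $x$ outside the range of $A^*$, so that no Lagrange multiplier exists. Then $\lambda A^*(Ay_u-q)=\Pi x\to x$. If $\lambda(Ay_u-q)$ were bounded along a sequence $\lambda\to\infty$, a weak cluster point would place $x$ in the range of $A^*$. Hence $\lambda\|Ay_u-q\|\to\infty$, while the reduced curvature stays bounded.

### C. A resonance

The term $r^2\gamma$ cannot be dropped from $\Gamma$. Let $A(u)=\Lambda-uI$ for a symmetric matrix $\Lambda$, as in a discretized Helmholtz equation, and take $h=1$. Suppose $u$ is at distance $\delta>0$ from an eigenvalue of $\Lambda$. Testing the first equation in (6) with a corresponding unit eigenvector gives $\|C\|\ge1/(\delta(1+\lambda_0\delta^2))$. Hence
$$
\mathcal H\ge\frac{r^2}{222\,\delta^2(1+\lambda_0\delta^2)^2}.
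$$
If the constant source $q$ is orthogonal to that eigenspace, then $\bar y$, $y_1$ and $y_2$ stay bounded as $\delta\to0$. The constrained objective $f(A(u)^{-1}q)$ then has bounded curvature. For fixed $\lambda_0$, the worst-case curvature of the penalized objectives nevertheless grows at least like $\delta^{-2}$.

## IV. Conclusions

For constraints that are affine in the state, we have characterized when partial minimization removes the ill-conditioning caused by a quadratic penalty.

1. A curvature bound uniform in $\lambda$ holds over the objective class exactly when the sensitivity equations (5) and the Lyapunov equations (6) are solvable. For strongly convex objectives, this requires neither invertibility, nor closed range, nor the existence of multipliers.
2. The norms of the solutions determine the best bound up to a factor depending only on $\kappa$. The powers of $\kappa$ in that factor are optimal.
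3. The same quantity supplies a step size and an inner stopping tolerance that do not depend on $\lambda$.

We leave open whether a comparable criterion holds for constraints that are nonlinear in the state.
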